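# Kernel Herding with Missing Mass: The Limit Distribution of Kernel-Based Simulator Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration method of Kisamori, Kanagawa and Yamazaki estimates a posterior kernel mean by Kernel ABC and draws parameters from it by kernel herding. The estimate has signed weights, and under misspecification most of its mass can be missing. We ask what distribution the herded parameters then follow. For a scalar parameter it is finitely supported, and we determine its structure as the bandwidth $\sigma_\Theta$ of the parameter kernel shrinks. If the positive weights sum to more than one, the number of atoms stays bounded. If they sum to less than one, the missing mass spreads uniformly and breaks into atoms. For the Gaussian kernel, their number per unit length is asymptotically
$$\Big(\frac{3\,\mathrm{dist}(\theta,\mathcal S)}{4\pi^2\sigma_\Theta^4}\Big)^{1/3},$$
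where $\mathcal S$ consists of the boundary points and the simulated parameters with *negative* weight. The positive weights and the sizes of the negative weights do not enter. We prove such a law, with its constant, for a family of totally positive kernels in which every growth exponent in $[4/3,2)$ occurs.

## 1 Introduction

A simulator is rarely able to reproduce the data on which it is calibrated. Kisamori et al. (2020) designed a two-step method for this situation. Kernel ABC (Nakagome et al., 2013) attaches weights $w_1,\dots,w_m$ to simulated parameters $\bar\theta_1,\dots,\bar\theta_m$. Kernel herding (Chen et al., 2010) then turns the function $\hat\mu=\sum_jw_jk_\Theta(\cdot,\bar\theta_j)$ into a sample, which is used for prediction and sensitivity analysis.

Two features of the weights affect the second step. The first is their total mass, which is exponentially small in the residual of the best-fitting simulator. The second is their signs, since ridge regression weights can be negative. For either reason, no sample approximates $\hat\mu$ arbitrarily well, and the usual guarantee for herding does not apply. Kajihara et al. (2018) observed informally that herding explores the parameter space when all weights are close to zero. To our knowledge, the distribution that it produces has not been identified.

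The closest earlier results concern problems with no weights. For $\hat\mu=0$, herding minimizes the kernel energy. Adler et al. (2014) showed that the minimizer governs high minima of Gaussian processes, and found transitions in its support as the interval grows. Chakrabarty and Samorodnitsky (2018) proved that it is finitely supported for very smooth processes.

In a different problem, the amplitude-constrained Gaussian channel, Abbott and Machta (2019) predicted that the number of mass points grows with exponent $4/3$. Dytso et al. (2020) bounded this number by counting sign changes. Recent preprints obtain a lower bound of the predicted order (Firdaus et al., 2026) and sharp counting laws (arXiv:2612.08808, 2612.10235, 2612.13487). Thus the exponent $4/3$ and the cube-root profile are known for that channel, a symmetric problem with a Gaussian kernel and no external sources. We do not use these results.

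This work solves the counting problem for arbitrary signed weights whose positive part does not have mass exactly one. Three phenomena go beyond the channel law:

- There is a transition when the positive mass crosses one.
- Every negative weight acts as a new boundary, while positive weights are invisible to leading order.
- The exponent depends on the spectral decay of the kernel, and $4/3$ is the end point of a continuous range.

The proof rests on a continuum limit for generalized Gauss quadrature, and on an interlacing argument that forces the derivative of a power of the atom density to take half-integer values.

Sec. 2 describes the method and the kernels. Sec. 3 states the results, Sec. 4 develops the quadrature theory, and Sec. 5 gives examples and limitations. All proofs are in the Appendix.

## 2 Background

### 2.1 Kernel ABC and Kernel Herding

Let $r(x,\theta)$ be a simulator with $\theta\in\Theta=[0,1]^d$. Let $(X_i,Y_i)_{i=1}^n$ be data with importance weights $\beta(X_i)>0$. Output vectors are compared by the kernel
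$$k_{\mathbb R^n}(Y^n,\tilde Y^n)=\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\beta(X_i)(Y_i-\tilde Y_i)^2\Big).$$
Let $G$ be the Gram matrix of the outputs simulated at $\bar\theta_1,\dots,\bar\theta_m$, and let $\mathbf k$ hold their kernel values with the observed $Y^n$. Kernel ABC sets $w=(G+m\varepsilon I)^{-1}\mathbf k$ and $\hat\mu=\sum_jw_jk_\Theta(\cdot,\bar\theta_j)$. Herding generates
$$\check\theta_t\in\operatorname*{argmax}_{\theta\in\Theta}\ \hat\mu(\theta)-\frac1t\sum_{j<t}k_\Theta(\theta,\check\theta_j).$$

We assume that the $\bar\theta_j$ are distinct interior points of $\Theta$, which holds almost surely if the prior has a density. Define the positive mass
$$W:=\sum_jw_j^+,\qquad w_j^+:=\max(w_j,0).$$
Let $R_*:=\inf_\theta\sum_i\beta(X_i)(Y_i-r(X_i,\theta))^2$ be the best weighted residual. Then
$$W\le\sqrt m\,\|w\|_2\le\frac{\|\mathbf k\|_2}{\sqrt m\,\varepsilon}\le\frac1\varepsilon\,e^{-R_*/2\sigma^2}.\tag{1}$$
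Hence $W<1$ for every simulated sample once $R_*>2\sigma^2\log(1/\varepsilon)$.

### 2.2 Totally Positive Kernels

Write $L:=1/\sigma_\Theta$ and
$$k_\Theta(\theta,\theta')=\prod_{i=1}^d\frac{\phi(L(\theta_i-\theta_i'))}{\phi(0)}.$$
The following assumption holds throughout.

**Assumption 1.** *The probability density $\phi$ has Fourier transform $e^{-\Lambda}$, where*
$$\Lambda(\xi)=\tfrac12a_0^2\xi^2+\sum_{k\ge1}\log(1+a_k^2\xi^2),\qquad a_k\ge0,\quad\sum_ka_k^2<\infty,$$
*and $\Lambda(\xi)\sim\xi^\alpha/\alpha$ as $\xi\to\infty$ for some $\alpha\in(1,2]$.*

The displayed form describes the even totally positive densities (Schoenberg, 1951). The Gaussian kernel used by Kisamori et al. has $\alpha=2$. Every $\alpha\in(1,2)$ is obtained from $a_0=0$ and $a_k=ck^{-1/\alpha}$ with a suitable $c$. Under Assumption 1, $\phi$ is entire. On the real line it is positive, even and unimodal, and it decays at least exponentially. We put
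$$p:=2\alpha-1\in(1,3].$$

## 3 Limit Distribution of the Herded Parameters

Write $\mu_\nu$ for the kernel mean of $\nu$. Let $\nu_L$ minimize the RKHS distance $\|\mu_\nu-\hat\mu\|$ over probability measures on $\Theta$. The next lemma adapts standard arguments (Bach et al., 2012; Teymur et al., 2021; Pronzato, 2023).

**Lemma 1.** *The minimizer $\nu_L$ is unique, and*
$$\Big\|\frac1t\sum_{j\le t}k_\Theta(\cdot,\check\theta_j)-\mu_{\nu_L}\Big\|^2\le\frac{1+\log t}t.$$
*If $d=1$, then $\nu_L$ is finitely supported.*

The weights do not depend on $k_\Theta$. We therefore fix arbitrary real weights and points $(w_j,\bar\theta_j)_{j=1}^m$, and let $L\to\infty$.

### 3.1 Where the Missing Mass Goes

**Theorem 1.** *If $W<1$, then in every dimension $\nu_L$ converges weakly to*
$$\sum_jw_j^+\delta_{\bar\theta_j}+(1-W)\,\mathrm{Unif}(\Theta).$$

So herding does not renormalize the weights. It fills the deficit uniformly, whatever the prior and the data.

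### 3.2 Number and Density of Atoms

For $d=1$, Lemma 1 shows that the uniform component is a limit of discrete measures. Our main result describes their supports. Let
$$\mathcal S:=\{0,1\}\cup\{\bar\theta_j:w_j<0\}.$$

**Theorem 2.** *Let $d=1$.*

*(i) If $W>1$, then for large $L$ the number of atoms of $\nu_L$ is at most the number of positive weights.*

*(ii) If $W<1$, then for all $0\le a<b\le1$,*
$$\#\big(\operatorname{supp}\nu_L\cap[a,b]\big)\sim\frac{L^{1+1/p}}{2\pi}\int_a^b\big(2\pi p\,\mathrm{dist}(\theta,\mathcal S)\big)^{1/p}\,d\theta.$$
*In particular, with $I$ ranging over the components of $[0,1]\setminus\mathcal S$,*
$$\#\operatorname{supp}\nu_L\sim C_p\sum_I(L|I|)^{1+1/p},\qquad C_p:=\frac{p\,(\pi p)^{1/p}}{2\pi(p+1)}.$$

For the Gaussian kernel the exponent is $4/3$, and $C_3=\frac38(3/\pi^2)^{1/3}\approx0.2521$.

## 4 Theoretical Analysis

Dilate $\Theta$ to $[0,L]^d$, and write $\nu$ for the image of $\nu_L$. Put $\rho:=\sum_jw_j\delta_{L\bar\theta_j}=\rho_+-\rho_-$. By convexity, $\nu$ is characterized by the existence of a real number $\lambda$ with
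$$\phi*(\nu-\rho)\ge\lambda\ \text{ on }[0,L]^d,\qquad\text{with equality on }\operatorname{supp}\nu.\tag{2}$$
For $d>1$, $\phi$ here denotes the product density.

For $d=1$ and $\lambda>0$, condition (2) says that $(\nu+\rho_-)/\lambda$ is a quadrature rule for the measure $dx+\rho_+/\lambda$. It is exact for the translates of $\phi$ centered at the atoms of $\nu$. This leads us to study such rules in general. Zeros are always real and counted with multiplicity.

### 4.1 Gauss Rules

The number of *sign changes* of a signed measure is the largest $r$ for which $r+1$ successive disjoint intervals, possibly single points, have nonzero masses of alternating sign. Part (a) below is the classical variation-diminishing property (Karlin, 1968). Part (b) is a half-line version in the manner of Laguerre's rule of signs.

**Lemma 2.** *Let $\gamma\ne0$ be a finitely supported signed measure plus a multiple of Lebesgue measure, and let $f=\phi*\gamma$.*

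*(a) The number of zeros of $f$ is at most the number of sign changes of $\gamma$. In case of equality, the sign of $f$ beyond its last zero is the last sign of $\gamma$.*

*(b) Suppose that $\gamma(\{q\})>0$, and that $\tilde\phi*\gamma(q)>0$ for every continuous even unimodal density $\tilde\phi$ with variance at most that of $\phi$. Then $f$ has no more zeros in $(-\infty,q)$ than $\gamma$ has sign changes on $(-\infty,q]$.*

Fix a finite set $\mathcal P\subset(0,1)$ and a background measure
$$\omega=dx+\sum_{q\in\mathcal P}c_q\delta_{Lq},$$
where the $c_q\ge0$ may depend on $L$. Let $z=(z_1\le\dots\le z_{2M})$ be a multiset. A *Gauss rule* for $z$ is a positive measure $Q_z$ with $M$ atoms $y_1<\dots<y_M$, called nodes, such that $\phi*(Q_z-\omega)$ vanishes on $z$. Define
$$A(x):=\#\{j:y_j\le x\},\qquad Z(x):=\tfrac12\#\{i:z_i\le x\},\qquad\Delta:=A-Z.$$
We call $\Delta$ the *displacement*. The following facts belong to the Markov–Krein theory (Karlin and Studden, 1966).

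**Lemma 3.** *(a) The rule $Q_z$ exists and is unique, and $\phi*(Q_z-\omega)$ is $\prod_i(x-z_i)$ times a strictly negative function.*

*(b) Let $Q\ne Q_z$ be a finitely supported positive measure. If $\phi*(Q-Q_z)$ has at least $2M-1$ zeros, then $Q$ has an atom in each $(y_j,y_{j+1})$. If it has at least $2M$ zeros, then $Q$ also has atoms in $(-\infty,y_1)$ and $(y_M,\infty)$.*

*(c) If two Gauss rules satisfy $Z\le\tilde Z+c$ on $\mathbb R$ for an integer $c$, then $A\le\tilde A+c$ on $\mathbb R$.*

### 4.2 Continuum Limit

The next theorem identifies the displacement, at large scale, with the derivative of a power of the density of zeros.

**Theorem 3.** *Along a sequence $L\to\infty$, let $z\subset[0,L]$ be multisets whose Gauss rules satisfy $|\Delta|\le K$ on $\mathbb R$, with $K$ fixed. Put $u_L(s):=L^{-1-1/p}Z(Ls)$.*

*(a) The $u_L$ are uniformly bounded. If they converge pointwise to $u$, then $u\in C^1(\mathbb R)$ and*
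$$g:=\frac{(2\pi u')^p}{4\pi p}$$
*is Lipschitz.*

*(b) Suppose that $u_L\to u$, and let $J$ be an open interval disjoint from $\mathcal P$. Assume that $Z\in\mathbb Z+\frac12$ on $LJ$, and that every subinterval of $LJ$ of some fixed length $D$ meets $z$. If $\Delta\ge k$ on $LJ$, then $g'\ge k$ a.e. on $J$. If $\Delta\le k$ on $LJ$, then $g'\le k$ a.e. on $J$.*

The proof compares $Q_z$ with explicit rules by means of Lemma 3(c), following the pattern of Barles and Souganidis (1991) for monotone schemes. The explicit rules are slowly varying lattices with compensating weights, of the kind used heuristically by Abbott and Machta (2019).

For Theorem 2 we take $z$ to be the contact points in (2). Moving one double zero to an arbitrary location shows that $g$ is piecewise linear with slopes in $\mathbb Z+\frac12$. The slope can increase only at a negative weight, and then by at most one. Lemma 2(b) shows that $g$ vanishes at each negative weight. Together with the boundary conditions, this leaves only $g=\frac12\mathrm{dist}(\cdot,\mathcal S)$.

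## 5 Examples

**Misspecified simulators.** Take $\varepsilon=1$, the value in the synthetic experiment of Kisamori et al. By (1), $W<1$ whenever $R_*>0$. The uniform component in Theorem 1 then has mass at least $1-e^{-R_*/2\sigma^2}$. In this regime, a wide spread of the herded parameters need not indicate low sensitivity.

**Signs of the weights.** Take the Gaussian kernel and $d=1$. A single weight $0.99$ at $\theta=1/2$ leaves the leading-order number of atoms the same as for $\hat\mu=0$. Any fixed negative weight there, however small, multiplies it by $2^{-1/3}$.

**Zero target in any dimension.** If $\hat\mu=0$, the product of the one-dimensional minimizers satisfies (2). The minimum-energy measure on $[0,1]^d$ is therefore a grid with $(1+o(1))C_p^dL^{d(1+1/p)}$ atoms.

**Limitations.** We let the number of herding steps tend to infinity first, and then let $L\to\infty$ with the weights fixed. Lemma 1 holds at every bandwidth, but Theorems 1 and 2 give no error bound at the moderate bandwidths chosen by the median heuristic. We do not treat $W=1$, or the number of atoms for a nonzero target when $d\ge2$.

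---

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

The kernel means of probability measures on $\Theta$ form a compact convex set. The embedding is injective because $e^{-\Lambda}>0$. This gives existence and uniqueness.

Put $\delta:=\|\mu_{\nu_L}-\hat\mu\|$ and $e_t:=\sum_{j\le t}k_\Theta(\cdot,\check\theta_j)-t\hat\mu$. Since $k_\Theta(\theta,\theta)=1$, the point $\check\theta_t$ minimizes $\|e_t\|^2$ given the earlier points. Bounding this minimum by the average under $\nu_L$ gives $\|e_1\|^2\le\delta^2+1$ and
$$\|e_t\|^2\le(\|e_{t-1}\|+\delta)^2+1\le\tfrac t{t-1}\|e_{t-1}\|^2+t\delta^2+1.$$
Hence $\|e_t/t\|^2\le\delta^2+(1+\log t)/t$. Since $\mu_{\nu_L}$ is a projection onto a convex set, the squared distance in the lemma is at most $\|e_t/t\|^2-\delta^2$.

For $d=1$, the function $\phi*(\nu-\rho)-\lambda$ is real analytic. Either it has finitely many zeros in $[0,L]$, or it vanishes identically, in which case $\lambda=0$ and $\nu=\rho$. In both cases the support is finite. ∎

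### A.2 Proof of Theorem 1

Let $\mathcal E(\gamma,\gamma'):=\int\phi*\gamma\,d\gamma'$, a positive definite form, and put $\gamma:=\nu-\rho_+$. By (2),
$$\lambda(1-W)\ge\mathcal E(\gamma+\rho_-,\gamma)\ge\mathcal E(\gamma,\gamma)-\mathcal E(\rho_-,\rho_+).$$
The last term is $O(e^{-cL})$.

Let $\gamma'$ be Lebesgue measure on $[-\sqrt L,L+\sqrt L]^d$. Then $\mathcal E(\gamma,\gamma')=1-W+o(1)$ and $\mathcal E(\gamma',\gamma')\le(1+o(1))L^d$. The Cauchy–Schwarz inequality gives $\liminf\lambda L^d\ge1-W$.

Take a subsequence along which $\nu_L\to\nu_\infty$ weakly and $\lambda L^d\to\lambda_\infty\in[1-W,\infty]$. Integrate (2) against $f(x/L)\,dx$, with $f\ge0$ continuous and supported in the interior of $\Theta$. In the limit, $\nu_\infty\ge\sum_jw_j\delta_{\bar\theta_j}+\lambda_\infty d\theta$ on the interior. Since also $\nu_\infty\ge0$,
$$\nu_\infty\ge\sum_jw_j^+\delta_{\bar\theta_j}+\lambda_\infty\,d\theta.$$
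The total mass is one, so equality holds and $\lambda_\infty=1-W$. We record that
$$\lambda L^d\to1-W.\tag{3}$$
∎

### A.3 Proof of Lemma 2

The function $f$ is real analytic and not identically zero. Fix finitely many of its zeros, and a point $x_*$ to their right with $f(x_*)\ne0$. In (b) take $x_*=q$.

We first make these zeros simple by a small change of the kernel, which preserves the sign at $x_*$.

- If $a_0>0$, decrease $a_0^2$ by a small $t$. Near a zero $x_0$ of multiplicity $r$, the new function at $x_0+\sqrt t\,y$, divided by $t^{r/2}$, tends to a nonzero multiple of the Hermite polynomial $\mathrm{He}_r(y)$. So the zero splits into $r$ simple zeros.
- If $a_0=0$, there are arbitrarily small $a_k>0$. Deleting such a factor replaces $f$ by $f-a_k^2f''$. Simple zeros persist, and a zero of multiplicity $r\ge2$ becomes one of multiplicity $r-2$ and two simple ones. Repeat this finitely many times.

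If we started with $r$ zeros, we now have at least $r+1$ points of alternating sign, the last being $x_*$. These signs persist if we truncate the sum in $\Lambda$ far out and replace $e^{-a_0^2\xi^2/2}$ by $(1+a_0^2\xi^2/2l)^{-l}$ with $l$ large. The kernel is now a finite convolution of Laplace densities.

Removing one Laplace factor replaces the current function $f$ by $f_1=f-a^2f''$, which at the last step is the measure $\gamma$. We cannot have $f_1\le0$ throughout a component of $\{f>0\}$. Otherwise $f$ would be bounded, positive and strictly convex there, and zero at the finite end points, which is impossible. The same holds with the signs reversed.

So $f_1$ realizes every alternating sign sequence of $f$, in the same order. Iterating proves (a). In (b), the components containing the earlier points lie to the left of $q$, and the hypothesis lets us keep $q$ as the last point at every step. ∎

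### A.4 Proof of Lemma 3

(a) Consider the $2M$ functions $y\mapsto\phi^{(r)}(\zeta-y)$, where $\zeta\in z$ and $r$ is less than the multiplicity of $\zeta$. By Lemma 2(a), no nonzero measure on $2M$ points annihilates them all. So they form a Chebyshev system. We use two classical theorems.

- The integrals of finitely many integrable functions against a positive measure are matched by a finitely supported positive measure (Richter, 1957).
- For a Chebyshev system of $2M$ functions on a compact interval, they are matched by a positive measure with at most $M$ atoms (Karlin and Studden, 1966, Ch. II).

Hence there is $Q\ge0$ with at most $M$ atoms such that $\phi*(Q-\omega)$ vanishes on $z$. The number of sign changes of $Q-\omega$ is at most twice the number of atoms of $Q$. So there are exactly $M$ atoms and no further zeros. The sign follows from $\phi*(Q-\omega)\to-1$ at infinity. The difference of two distinct rules would give $2M$ zeros from at most $2M-1$ sign changes, so the rule is unique.

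(b) The negative part of $Q-Q_z$ is carried by the $M$ nodes. Having $2M-1$ sign changes requires a positive atom between any two consecutive nodes. Having $2M$ requires one beyond each extreme node as well.

(c) First replace one element $\zeta$ of $z$ by $\tilde\zeta>\zeta$, giving a rule $\tilde Q$. Let $\Pi$ be the monic polynomial of the $2M-1$ common zeros. By (a), $\phi*(\tilde Q-Q_z)/\Pi$ is positive at $\zeta$. By Lemma 2(a) it has no zeros, and the atoms of $\tilde Q-Q_z$ alternate in sign and end with a positive one. Thus $y_j<\tilde y_j$ for all $j$. So every node increases with every zero.

Next, suppose that $z'$ is obtained by deleting $2c$ elements of $z$. By (b), its nodes satisfy $y_j\le y_j'\le y_{j+c}$.

Finally suppose that $Z\le\tilde Z+c$. Then $c\ge0$, and we may assume $c<M$. We have $\tilde z_i\le z_{i+2c}$ for $i\le2M-2c$. Compare the first $2M-2c$ elements of $\tilde z$ with the last $2M-2c$ elements of $z$. The two preceding paragraphs give $\tilde y_j\le y_{j+c}$ for $j\le M-c$, which is the claim. ∎

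### A.5 Proof of Theorem 3

For $f\in C^2$ with $f'\ge0$, define
$$\mathcal Df:=\tfrac12(2\pi f')^{p-1}f''=\frac d{ds}\frac{(2\pi f')^p}{4\pi p}.$$
A *test profile* is a polynomial $V$ with an interval $[s_-,s_+]$ such that $V'\ge0$ there, $V'(s_\pm)=0$ and $s_\pm\notin\mathcal P$. Let $h>0$ be any number small enough that
$$\sum_{k\in\mathbb Z}\phi\big((k+\tfrac14)/h\big)<\phi(0).\tag{4}$$
Put
$$\chi_0(x):=L^{1+1/p}V(x/L)+hx,\qquad I_L:=[Ls_-+\log L,\ Ls_+-\log L].$$
Let $\ell(x):=\mathcal DV(x/L)$ on $[Ls_-,Ls_+]$ and $\ell:=0$ elsewhere. A bar denotes restriction to $[Ls_-,Ls_+]$ followed by continuous extension by constants.

We need two lemmas. The first constructs the comparison rules.

**Lemma 4.** *Fix $\eta\in(0,1/8)$. Let $\chi=\chi_0+c_L+\psi_L(\cdot/L)$, where $c_L\in\mathbb R$ and the polynomials $\psi_L$ have bounded degrees and coefficients. Suppose that $\chi(Lq)\in\mathbb Z$ for all $q\in\mathcal P$. Then for large $L$ there are a Gauss rule and an integer $j_L$ such that $\tilde Z+j_L=\bar\chi+O(1)$ on $\mathbb R$, and on $I_L$*
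$$\tilde A+j_L=\lfloor\chi\rfloor,\qquad\tilde Z+j_L\ge\lfloor\chi-\ell+\tfrac12-2\eta\rfloor-\tfrac12.$$

*Proof.* Put $\Phi:=2\pi\chi$, $\xi:=\Phi'$ and $\kappa:=L^{1/p-1}\to0$. Within distance $\log L$ of $[Ls_-,Ls_+]$ we have $\pi h\le\xi\le CL^{1/p}$. For complex arguments of size $O(L)$ we have $\xi'=O(\kappa)$ and $\xi''=O(\kappa/L)$.

For a number $\xi>0$, Poisson summation gives
$$\vartheta_\xi(t):=\frac{2\pi}\xi\sum_k\phi\Big(\frac{2\pi(t-k)}\xi\Big)=\sum_ke^{-\Lambda(k\xi)}e^{2\pi ikt}.$$
This function is strictly decreasing on $[0,\frac12]$. Indeed, periodized Gaussian and Laplace densities are even and unimodal on the circle, convolution and limits preserve this property, and $\vartheta_\xi$ is analytic and nonconstant. Put $\Gamma(\xi):=1/\vartheta_\xi(\frac12-\eta)$.

Let $y_j$ be the points of $[Ls_-,Ls_+]$ with $\chi(y_j)=j\in\mathbb Z$, and call these integers the labels. Define
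$$\tilde Q:=\sum_j\frac{\Gamma(\xi(y_j))}{\chi'(y_j)}\delta_{y_j}+\sum_{q\in\mathcal P}c_q\delta_{Lq}+\frac2{\phi(0)}\sum_{q\in\mathcal P\setminus[s_-,s_+]}\delta_{Lq}.$$
For $q\in\mathcal P\cap[s_-,s_+]$, the point $Lq$ is one of the $y_j$ and adds no atom. The masses $c_q$ cancel in $\tilde F:=\phi*(\tilde Q-\omega)$.

We determine the sign of $\tilde F$ along any sequence $x=x_L$ at bounded distance from $[Ls_-,Ls_+]$ with $(\chi-\ell)(x)\to t$ modulo one. After passing to a subsequence, there are two cases.

**Bounded frequency.** Suppose that $\xi(x)\to\xi_0<\infty$. Then $\ell(x)\to0$. If the distance from $x$ to $Ls_\pm$ tends to infinity, the nodes near $x$ converge to a full lattice, and
$$\tilde F(x)\to\frac{\vartheta_{\xi_0}(t)}{\vartheta_{\xi_0}(\frac12-\eta)}-1.\tag{5}$$
If that distance stays bounded, then $\xi_0=2\pi h$ and some lattice points are missing. The right side of (5) is still an upper bound for $\limsup\tilde F(x)$. If in addition $(\chi-\ell)(x)$ is a label, the corresponding node alone gives $\liminf\tilde F(x)>0$, by (4).

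**High frequency.** Suppose that $\xi:=\xi(x)\to\infty$. We claim that
$$\tilde F(x)=2e^{-\Lambda(\xi)}\big(\cos2\pi t+\cos2\pi\eta+o(1)\big).\tag{6}$$

*Step 1: the kernel on a shifted line.* For $|\arg\zeta|<\pi/4$, a termwise estimate gives $|\Lambda(\zeta)|\le C\Lambda(|\zeta|)$. By Vitali's theorem, $\Lambda(\zeta)\sim\zeta^\alpha/\alpha$ holds in smaller sectors and may be differentiated. Also, $\Lambda$ is even and analytic on a strip $|\operatorname{Im}\zeta|\le c$.

Put $\tau:=\Lambda'(\xi)$. Then $\tau^2\sim\xi^{p-1}=O(1/\kappa)$. Fourier inversion gives
$$\phi(v+i\tau)=e^{-\Lambda(\xi)-i\xi(v+i\tau)}\mathcal K(v),\qquad\mathcal K(v):=\frac1{2\pi}\int H(\zeta)e^{-i\zeta v}d\zeta,$$
where $H(\zeta):=\exp(\Lambda(\xi)+\tau\zeta-\Lambda(\xi+\zeta))$.

Let $b:=\xi^{1-\alpha/2}\ge1$ and work on the strip. For $|\zeta|\le\xi/2$, the asymptotics of $\Lambda''$ give $|H|\le Ce^{-c'|\zeta|^2/b^2}$. For $|\zeta|>\xi/2$, the asymptotics of $\Lambda$ and strict convexity of $|\cdot|^\alpha$ give $|H|\le e^{-c'|\zeta|^\alpha}$. In both ranges $|H'/H|\le C|\zeta|/b^2$.

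On the lines $\operatorname{Im}\zeta=\pm c$ we therefore have $\|H\|_2^2\le Cb$ and $\|H'\|_2^2\le C/b$. Apply the inequality $\|f\|_1^2\le C\|f\|_2\|vf\|_2$ and Plancherel's theorem to $f=e^{\pm cv}\mathcal K$. Together with $H(0)=1$, this yields
$$\int\mathcal K=1,\qquad\int|\mathcal K(v)|e^{c|v|}dv\le C.\tag{7}$$
Shifting the Fourier integral to the same lines also gives
$$|\phi(v+iy)|\le e^{C\xi^\alpha-c|v|}\qquad(|y|\le\tau).\tag{8}$$

*Step 2: the sum without the factors $\Gamma$.* Take a rectangle with horizontal sides at $\operatorname{Im}\zeta=\pm\tau$. Place its vertical sides at real parts $v=\pm C_1\xi^\alpha+O(1)$ with $\chi(x+v)\in\mathbb Z+\frac12$, where $C_1$ is a large constant.

Since $\kappa\xi^\alpha=o(\xi)$, we have $\xi(x+v)\sim\xi$ across the rectangle. In particular, the corresponding real interval lies inside $[Ls_-,Ls_+]$. Moreover,
$$\operatorname{Im}\Phi(x+v+iy)=y\,\xi(x+v)+O(|y|^3\kappa/L).\tag{9}$$
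So the only poles of
$$\frac{\phi(\zeta)}{1-e^{i\Phi(x+\zeta)}}$$
in the rectangle are the points $y_j-x$. Its clockwise integral equals the sum of $\phi(x-y_j)/\chi'(y_j)$ over these poles.

On the vertical sides the denominator has modulus at least $\frac12$. For $|y|\le1$ this is because $\operatorname{Re}\Phi=\pi+o(1)$ modulo $2\pi$, and for $|y|>1$ it follows from (9). By (8), the vertical sides and the nodes outside the rectangle contribute $o(e^{-\Lambda(\xi)})$.

On the top side, expand the reciprocal of the denominator as $1+e^{i\Phi}(1+o(1))$. The term $1$ contributes $1+o(e^{-\Lambda(\xi)})$, by Cauchy's theorem and (8). The second term contributes
$$e^{-\Lambda(\xi)+i\Phi(x)}\int\mathcal K(v)e^{iE(v)}(1+o(1))\,dv,$$
where $E(v):=\Phi(x+v+i\tau)-\Phi(x)-\xi(v+i\tau)$. For bounded $v$, Taylor's formula gives
$$E(v)=-\tfrac12\xi'(x)\tau^2+o(1)=-2\pi\ell(x)+o(1).$$
By (9) and $\tau\kappa\to0$, we have $|\operatorname{Im}E(v)|\le o(1)(1+|v|)$ on the whole side. So by (7), the last integral is $e^{-2\pi i\ell(x)}+o(1)$. The bottom side contributes the complex conjugate of this second term. Therefore
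$$\sum_j\frac{\phi(x-y_j)}{\chi'(y_j)}=1+2e^{-\Lambda(\xi)}(\cos2\pi t+o(1)).$$

*Step 3: the remaining terms.* We have $|\Gamma-1|\le Ce^{-\Lambda}$ on $[\pi h,\infty)$, and $\Gamma-1=e^{-\Lambda}(2\cos2\pi\eta+o(1))$ at infinity. Also,
$$|\Lambda(\xi(y))-\Lambda(\xi(x))|\le C\sqrt\kappa\,|y-x|.$$
The measure $\sum_j\delta_{y_j-x}/\chi'(y_j)$ has uniformly bounded mass on unit intervals and converges locally to Lebesgue measure. So the factors $\Gamma$ add $e^{-\Lambda(\xi)}(2\cos2\pi\eta+o(1))$.

The atoms outside $[Ls_-,Ls_+]$ add $O(e^{-c'L})$. This is negligible because $\Lambda(\xi)=O(L^{\alpha/p})$ and $\alpha<p$. This proves (6).

**Counting zeros.** By the two cases, the following hold for large $L$ near $[Ls_-,Ls_+]$.

- $\tilde F<0$ where $\chi-\ell=j\pm\frac12$ for a label $j$.
- $\tilde F>0$ where $\chi-\ell$ is a label.
- At distance at least $\frac12\log L$ from $Ls_\pm$, $\tilde F>0$ where $\chi-\ell=j-\frac12+2\eta$ for a label $j$.

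Consider the first times at which $\chi-\ell$ reaches these levels, starting from $Ls_--\log L$. They show that $\tilde F$ has two zeros for each label, within $O(1)$ of $y_j$. Each atom outside $[Ls_-,Ls_+]$ produces two more zeros nearby.

So $\tilde F$ has twice as many zeros as $\tilde Q$ has atoms. By Lemma 2(a) there are no others, and $\tilde Q$ is the Gauss rule of these zeros. Choose $j_L$ so that $\tilde A(y_j)+j_L=j$. Then $\tilde Z+j_L$ reaches $j-\frac12$ at the first zero belonging to label $j$. The third sign statement gives the lower bound on $I_L$, and the other assertions follow from the construction. ∎

The second lemma bounds the displacement at a point of contact with a test profile.

**Lemma 5.** *Let $J_0\subset[s_-,s_+]$ be a compact interval, and let $E_L\subset I_L\cap LJ_0$. Suppose that a sequence of Gauss rules satisfies $\Delta\ge k$ on $E_L$ and*
$$\sup_{E_L}(Z-\bar\chi_0)-\sup_{\mathbb R\setminus E_L}(Z-\bar\chi_0)\to\infty.\tag{10}$$
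*Then $k\le\max_{J_0}\mathcal DV+7$. If $J_0\cap\mathcal P=\emptyset$ and $Z\in\mathbb Z+\frac12$ on $E_L$, then $k\le\max_{J_0}\mathcal DV$.*

*Proof.* Fix $\eta\in(0,1/8)$. For the first assertion put $(e,e')=(2,4)$, and for the second put $(e,e')=(\eta,3\eta)$. By the Weierstrass theorem and interpolation, there are polynomials $P_q$ with $P_q(q')=\mathbf 1_{q=q'}$ for $q,q'\in\mathcal P$ and $\sum_q|P_q|\le e$ on $J_0$. Let
$$c_*:=\sup_{E_L}(Z-\chi_0+\ell),\qquad\chi:=\chi_0+c_*+e'+\sum_qt_qP_q(\cdot/L),$$
with $t_q\in[0,1)$ chosen so that $\chi(Lq)\in\mathbb Z$. Apply Lemma 4.

On $E_L$ we have $Z\le\chi-\ell-(e'-e)$, which in both cases implies $Z\le\tilde Z+j_L$. Off $E_L$ the same inequality follows from (10) for large $L$. Lemma 3(c) now gives $A\le\tilde A+j_L\le\chi$ on $E_L$. At a point $x\in E_L$ that attains $c_*$ up to $\eta$,
$$k\le A(x)-Z(x)\le\ell(x)+e+e'+\eta.$$
This proves the first assertion. Letting $\eta\to0$ proves the second. ∎

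We now prove the theorem.

**Construction of test profiles.** Take $V'(s)=(s-s_-)(s_+-s)P(s)$, where the polynomial $P$ approximates a positive function in $C^1$. In this way $V$ can approximate, in $C^2[a,b]$ with $s_-<a<b<s_+$, any $f$ with $f'>0$. At the same time its increment on $[s_-,a]$ can be arbitrarily small, and its increment on $[b,s_+]$ arbitrarily large.

**Boundedness.** Put $k_0:=-K-7$. Choose a test profile on $[-2,3]$ with $V'>0$ and $\mathcal DV<k_0$ on $J_0=[-1,2]$. Recall that $Z=0$ on $(-\infty,0)$ and $Z=M$ on $[L,\infty)$. If $M/L^{1+1/p}\to\infty$ along a subsequence, the value at $x=L$ shows that (10) holds for $E_L=LJ_0$. This contradicts Lemma 5.

**A maximum principle.** Let $u_L\to u$. Let $f\in C^2[a,b]$ satisfy $f'>0$ and $\mathcal Df<k_0$, and let $u$ be continuous at $b$. We claim that
$$u-f\le\max\{(u-f)(a),(u-f)(b)\}\quad\text{on }[a,b].\tag{11}$$
Under the hypotheses of (b) with $\Delta\ge k$, the same holds for $[a,b]\subset J$ and $\mathcal Df<k$.

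Suppose that (11) fails at some point by more than $4\delta>0$. Choose $s_-<a$ and $s_+>b$ outside $\mathcal P$, with $u(s_+)<u(b)+\delta$. Choose a test profile with $|V-f|<\delta$ and the same strict bound on $\mathcal DV$ over $[a,b]$, such that
$$V(a)-V(s_-)<\delta,\qquad V(s_+)-V(b)>\sup_{L,s}u_L(s).$$
Since $u_L$ is nondecreasing, $u_L-\bar V$ exceeds the right side of (11) by at most $2\delta+o(1)$ outside $[a,b]$. At the point of failure it exceeds it by at least $3\delta-o(1)$. The term $hx$ in $\chi_0$ is only $O(L)$. So (10) holds for $E_L=[La,Lb]$, contradicting Lemma 5.

**Regularity.** Take $f$ with $f'>0$ and $\mathcal Df<k_0$ on $[-1,3]$. On $(1,3]$, $u$ is constant, so $u-f$ is strictly decreasing. By (11), $u-f$ is then nonincreasing on $[-1,2]$. Since $u$ is nondecreasing, it is Lipschitz.

Let $s<t$ be points of differentiability of $u$. We claim that
$$g(s)>0\quad\Longrightarrow\quad g(t)\ge g(s)+k_0(t-s).\tag{12}$$
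Otherwise there is a positive affine function on $[s,t]$, of slope less than $k_0$, which lies below $g$ at $s$ and above $g$ at $t$. Choose $f$ so that $(2\pi f')^p/(4\pi p)$ equals this function. Then $\mathcal Df<k_0$ and $(u-f)'(s)>0>(u-f)'(t)$, contradicting (11).

Since $k_0<0$, the conclusion of (12) also holds when $g(s)=0$. The reflection $x\mapsto L-x$ preserves our setting, with $\mathcal P$ reflected, and reverses the sign of $\Delta$ away from its jumps. It gives the opposite bound. So $g$ is Lipschitz on a set of full measure. Hence $u\in C^1$, and (a) follows.

**Proof of (b).** By reflection it suffices to treat $\Delta\ge k$. The same argument gives (12) on $J$ with $k$ in place of $k_0$. If $k\le0$ we are done. If $k>0$, by continuity it is enough to show that $\{g>0\}$ is dense in $J$.

Suppose instead that $u$ is constant on $[a,b]\subset J$, and let $b'$ be the midpoint. Choose a test profile on $[s_-,s_+]=[a,b]$ with $\mathcal DV<k$ on $[a,b']$ and
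$$V(b')>V(a),\qquad V(b)-V(b')>\sup_{L,s}u_L(s).$$
Take $h<1/(8D)$ and $E_L=[La+\log L,Lb']$, and put $x_*=La+2\log L$.

Between $La+\log L$ and $x_*$, the function $Z$ increases by at least $(\log L)/(2D)-1$. On the other hand, $\chi_0(x_*)-\chi_0(La)=2h\log L+o(1)$. So $(Z-\bar\chi_0)(x_*)$ exceeds all values to the left of $E_L$ by an amount tending to infinity. It exceeds all values to the right of $E_L$ by a positive multiple of $L^{1+1/p}$. Thus (10) holds, contradicting Lemma 5. ∎

### A.6 Proof of Theorem 2

Let $x_1<\dots<x_N$ be the atoms of $\nu$. Let $m_+$ and $m_-$ be the numbers of positive and negative weights.

**Part (i).** If $\lambda\ge0$ along a subsequence, the limiting argument in A.2 gives $\nu_\infty\ge\sum_jw_j^+\delta_{\bar\theta_j}$, which is impossible for $W>1$. So $\lambda<0$ for large $L$.

The measure $\nu-\rho+|\lambda|dx$ has at most $2m_+$ sign changes. Its convolution with $\phi$ is nonnegative on $[0,L]$, vanishes at each $x_j$, and is positive near $\pm\infty$. An interior atom gives a double zero. An atom at an end point gives either a double zero, or a simple zero and another zero outside $[0,L]$ on that side. Lemma 2(a) yields $2N\le2m_+$.

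**Part (ii): reduction to Gauss rules.** By (3), $\lambda\sim(1-W)/L$. Put $\mathcal P:=\{\bar\theta_j:w_j>0\}$ and
$$\omega:=dx+\rho_+/\lambda,\qquad\tilde\nu:=(\nu+\rho_-)/\lambda,\qquad F:=\phi*(\tilde\nu-\omega).$$
By (2), $F\ge0$ on $[0,L]$ and $F(x_j)=0$.

We first bound the gaps of $\nu$. Let $J\subset(0,1)$ be a compact interval containing no $\bar\theta_j$, and let $J'$ be a slightly larger such interval. On $LJ'$, the function $\phi*\nu/\lambda$ is at least $1-o(1)$, and at atoms it is at most $2$. So each unit interval in $LJ'$ has $\nu/\lambda$-mass at most $2/\phi(1)$.

The total mass of $\nu/\lambda$ is $O(L)$ and $\phi$ decays exponentially. At the center of a long gap in $LJ$ we would therefore have $\phi*\nu/\lambda<\frac12$. So the gaps in $LJ$ are bounded uniformly in $L$. In particular, $x_2=o(L)$ and $x_N=L-o(L)$.

Let $M:=N-1$ and
$$z:=(x_1,x_2,x_2,\dots,x_{N-1},x_{N-1},x_N).$$
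Then $F$ vanishes on $z$. Let $B(x)$ count the atoms of $\tilde\nu$ in $(-\infty,x]$, and let $\iota(s)$ count the $\bar\theta_j\le s$ with $w_j<0$. At a negative weight $F(L\bar\theta_j)\to\infty$, so $L\bar\theta_j$ is not an atom of $\nu$. Hence
$$Z(x)=B(x)-\iota(x/L)-\tfrac12\quad\text{on }[x_1,x_N).\tag{13}$$

The measure $\tilde\nu$ has $M+m_-+1$ atoms. Counting from both ends in Lemma 3(b) gives $0\le B-A\le m_-+1$. So $\Delta$ is bounded on $\mathbb R$, and
$$\iota(x/L)-m_--\tfrac12\le\Delta(x)\le\iota(x/L)+\tfrac12\quad\text{on }[x_1,x_N).$$

By Theorem 3(a) and Helly's theorem, every sequence $L\to\infty$ has a subsequence along which $u_L\to u$ pointwise. Fix one. Since $u\in C^1(\mathbb R)$ is constant on each side of $[0,1]$, we have $g(0)=g(1)=0$. Theorem 3(b) gives
$$g'\le\tfrac12\ \text{ a.e. just right of }0,\qquad g'\ge-\tfrac12\ \text{ a.e. just left of }1.\tag{14}$$

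**The slopes are half-integers.** Fix $s_0\in(0,1)$. Form $z^*$ from $z$ by moving the double zero $x_2$ to $Ls_0$. Mark the objects belonging to $z^*$ with a star, and put $F^*:=\phi*(Q_{z^*}-\omega)$.

Let $\Pi$ be the monic polynomial of the $2M-2$ zeros that were not moved. On $[x_1,x_N]$ we have $\Pi\le0$. So $F/\Pi\le0$ there, and it vanishes at $x_2$. By Lemma 3(a), $F^*/\Pi\le0$, and it vanishes at $Ls_0$. Thus $(F-F^*)/\Pi$ has a zero, and $F-F^*$ has at least $2M-1$ zeros.

By Lemma 3(b), $\tilde\nu$ has an atom between any two nodes of $Q_{z^*}$. Therefore $-1\le B-A^*\le m_-+2$, and
$$(B-A^*)(x')\ge(B-A^*)(x)-1\qquad(x<x').$$
Let $k:=\max_{x\le Ls_0}(B-A^*)(x)$, which is constant along a further subsequence. Then $B-A^*\le k$ to the left of $Ls_0$, and $B-A^*\ge k-1$ to its right.

We have $Z^*=Z-1$ on $[x_2,Ls_0)$ and $Z^*=Z$ from $Ls_0$ on. With $k(s_0):=\frac32-k$, identity (13) gives
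$$\Delta^*-\iota(\cdot/L)\ge k(s_0)\ \text{ on }[x_2,Ls_0),\qquad\Delta^*-\iota(\cdot/L)\le k(s_0)\ \text{ on }[Ls_0,x_N).$$

The rules for $z^*$ have bounded displacement and the same limit $u$. Apply Theorem 3(b) on intervals whose closures avoid $0$, $1$, $s_0$ and the $\bar\theta_j$. It gives
$$g'-\iota\ge k(s_0)\ \text{ a.e. on }(0,s_0),\qquad g'-\iota\le k(s_0)\ \text{ a.e. on }(s_0,1).$$
This holds for every $s_0$, with $k(s_0)\in\mathbb Z+\frac12$ bounded. For $s<t$ it implies $k(t)\le g'-\iota\le k(s)$ a.e. on $(s,t)$. Hence
$$g'-\iota\ \text{ is a.e. a nonincreasing step function with values in }\mathbb Z+\tfrac12.\tag{15}$$

**The density vanishes at negative weights.** Let $w_j<0$, $q:=L\bar\theta_j$ and $b:=|w_j|/\lambda\to\infty$. Write $Z(q)=M^-+\frac12$, and let $z^-$ consist of the first $2M^-$ elements of $z$. They all lie to the left of $q$.

Apply the Markov–Krein theorem quoted in A.4 to the positive measure $\tilde\nu-b\delta_q$. It gives $Q_1\ge0$, with at most $M^-$ atoms, such that $\phi*(Q_2-\omega)$ vanishes on $z^-$, where $Q_2:=Q_1+b\delta_q$.

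An even unimodal density $\tilde\phi$ with variance at most that of $\phi$ satisfies $\tilde\phi(0)\ge c$ and $\tilde\phi(x)\le C|x|^{-3}$. So for large $L$,
$$\tilde\phi*(Q_2-\omega)(q)\ge cb-1-O(L^{-2})>0.$$
If $Q_1$ has $l$ atoms to the left of $q$, Lemma 2(b) gives $2M^-\le2l+1$. Thus $l=M^-$, and $q$ is the last atom of $Q_2$. By Lemma 3(b), all nodes of $Q_{z^-}$ lie to the left of $q$.

So the displacement of $Q_{z^-}$ vanishes on $[q,\infty)$. For $x\le q$, Lemma 3(b) applied to $\tilde\nu$ gives
$$0\le(B-A^-)(x)\le B(q)-M^-+1\le m_-+2.$$
Since $B-Z^-$ is also bounded there, the displacement is bounded on $\mathbb R$. The limit profile of $z^-$ is $s\mapsto u(\min(s,\bar\theta_j))$. By Theorem 3(a) it is $C^1$, so $g(\bar\theta_j)=0$.

**Conclusion.** We have shown that $g=0$ on $\mathcal S$. On each component of $[0,1]\setminus\mathcal S$, (15) says that $g'$ is nonincreasing and takes half-integer values, and its integral is zero. So $g'$ starts at a value at least $\frac12$ and ends at a value at most $-\frac12$.

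At an interior point of $\mathcal S$, (15) allows $g'$ to increase by at most one. It must therefore jump from exactly $-\frac12$ to exactly $\frac12$. By (14), the slopes at $0$ and $1$ are $\frac12$ and $-\frac12$. So on every component, $g'$ equals $\frac12$ up to the midpoint and $-\frac12$ afterwards. That is,
$$g=\tfrac12\,\mathrm{dist}(\cdot,\mathcal S),\qquad u'=\frac1{2\pi}\big(2\pi p\,\mathrm{dist}(\cdot,\mathcal S)\big)^{1/p}\quad\text{on }[0,1].$$

Since $u(0)=0$, the limit does not depend on the subsequence. The number of atoms of $\nu$ in $[La,Lb]$ is $Z(Lb)-Z(La)+O(1)$, which proves the first formula in (ii). Integrating over the components gives the second. ∎
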